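# An Exact LP for the M-best MAP Problem in Attractive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The local LP relaxation of MAP is exact on trees, and it is exact on any graph when the potentials are attractive (supermodular). Fromer and Globerson showed how to exclude one assignment from the LP while keeping the first guarantee. We ask which inequalities keep the second. We prove that one explicit family, indexed by orderings of the variables, gives an exact second-best LP for every attractive model, whatever its graph, number of labels and factor sizes. Separating these inequalities is NP-hard, but a greedy sweep always either finds a violated one or rounds the current point without loss. Consequently, the $M$ best assignments are obtained from fewer than $2M$ LPs in the original variables, for every finite family of potentials that is not NP-hard when combined with arbitrary local fields. We also determine the pairwise families for which spanning tree inequalities suffice. Unless P = NP, they are precisely the attractive Ising families, with duplicated labels allowed. For every other attractive family, even clique tree inequalities require cliques of size $\Omega(\sqrt n)$.

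---

Linear programming (LP) relaxations are a standard tool for finding the most probable (MAP) assignment of a graphical model. The simplest of them optimizes over the local polytope. It is exact for two unrelated reasons: because the graph is a tree, or because the potentials are attractive [15]. Only the second reason applies at large tree-width.

Fromer and Globerson [7] extended the LP approach to the $M$ best assignments. They proved that on a tree, one linear inequality deletes a given vertex of the marginal polytope and creates no new ones. On other graphs, their STRIPES algorithm imposes this inequality for every spanning tree. Batra [3] gave a message passing solver for such LPs and noted that they have no tightness guarantee on graphs with cycles. Yet STRIPES certified all 50 best assignments on every attractive Ising grid tested in [7].

This suggests a question. Does exactness that comes from the *potentials* survive the deletion of a vertex, and if so, which inequalities should do the deleting? The question concerns geometry, since polynomial-time algorithms are known: one can find the second best assignment from $n$ MAP computations [17], or from max-marginals [21]. One can also join $n$ copies of the local polytope into a single large LP, in the manner of Angulo et al. [1]. None of these methods identifies the constraints that the original marginals must satisfy.

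We answer the question for all attractive models. We first define the inequalities and state that they give an exact LP. We then show how to solve this LP even though its separation problem is hard, and use it for the $M$ best problem. Finally, we determine when the inequalities of [7] can be used instead.

Several ingredients are classical. Read as a bound on the probability of a union, a spanning tree inequality is the Hunter–Worsley bound [12, 20]. Our inequalities come in the same way from the higher-order bounds of Hoover [10] and of Hoppe and Seneta [11]. The binary pairwise case of our theorem can also be derived from Edmonds' theorem on packing arborescences [6], and it is close in spirit to the extremal properties of classical union bounds found by Boros et al. [4]. In that case we claim as new only the consequence for STRIPES. Our main contributions are exactness for general factors and labels, the sweep that proves it, and the classification.

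# 1 Attractive models and the second-best LP

Let $x_1,\dots,x_n$ take values in finite, totally ordered sets $D_1,\dots,D_n$, not all singletons. Consider

$$f(\boldsymbol x)=\sum_{c\in\mathcal F}\theta_c(\boldsymbol x_c),\tag{1}$$

where the *factors* $c\in\mathcal F$ are subsets of $\{1,\dots,n\}$ and include all singletons. The potentials $\theta_c$ are real-valued and given as tables. We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum.

**Definition 1.** *The model is **attractive** if every potential is supermodular:*

$$\theta_c(\boldsymbol x_c\vee \boldsymbol y_c)+\theta_c(\boldsymbol x_c\wedge \boldsymbol y_c)\ \ge\ \theta_c(\boldsymbol x_c)+\theta_c(\boldsymbol y_c)\qquad\text{for all }\boldsymbol x_c,\boldsymbol y_c.$$

Single-variable potentials are unrestricted. Each variable has its own label order, so all unfrustrated Ising models are included.

The local polytope $\mathcal M_L$ consists of the vectors $\boldsymbol\mu=(\mu_c)_{c\in\mathcal F}$ of distributions such that $\mu_c$ has marginal $\mu_i$ on each $i\in c$. No other consistency is required. We write $\mu_c[A]$ for the probability of an event $A$ under $\mu_c$, and $\boldsymbol\mu\cdot\boldsymbol\theta=\sum_c\mathbb E_{\mu_c}\theta_c$. An assignment $\boldsymbol x$ defines an integral point $\boldsymbol v(\boldsymbol x)$. The marginal polytope $\mathcal M$ is the convex hull of all these points. The *assignment-excluding marginal polytope* $\hat{\mathcal M}(\boldsymbol z)$ of [7] is the convex hull of those with $\boldsymbol x\ne\boldsymbol z$. An outer bound on $\hat{\mathcal M}(\boldsymbol z)$ is *exact* for $\boldsymbol\theta$ if the maximum of $\boldsymbol\mu\cdot\boldsymbol\theta$ over it equals $\max_{\boldsymbol x\neq\boldsymbol z}f(\boldsymbol x)$.

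For a pairwise model on a connected graph $G$, the outer bound $\hat{\mathcal M}^{ST}_L(\boldsymbol z)$ of [7] adds to $\mathcal M_L$ the inequalities

$$I^T(\boldsymbol\mu,\boldsymbol z)=\sum_i(1-d_i^T)\mu_i(z_i)+\sum_{ij\in T}\mu_{ij}(z_i,z_j)\le0.\tag{2}$$

Here $T$ ranges over the spanning trees of $G$, and $d^T_i$ is the degree of $i$ in $T$.

That paper also proposes a stronger family. A *clique tree* $\mathcal T$ is a tree whose nodes are sets of variables, such that the nodes containing any given variable form a nonempty subtree. With $\mu_\emptyset=1$, its inequality is

$$I^{\mathcal T}(\boldsymbol\mu,\boldsymbol z)=\sum_{\text{nodes }C}\mu_C(\boldsymbol z_C)-\sum_{\text{edges }CC'}\mu_{C\cap C'}(\boldsymbol z_{C\cap C'})\le0.\tag{3}$$

Eq. 2 is the case in which the cliques are the edges of $T$.

# 2 Ordering inequalities

One might expect Eq. 2 to be exact for all attractive pairwise models. To see why it is not, put four variables with labels $-1<0<1$ at the corners of a square. Each nonzero variable contributes $-1$ to $f$. A horizontal edge contributes $1$ if both its ends equal $1$, and a vertical edge contributes $1$ if both its ends equal $-1$. This model is attractive. Its MAP is $\boldsymbol z=\boldsymbol 0$, with value $0$, and its second best value is $-1$.

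For each edge, consider the assignment that collects this edge's reward and is zero elsewhere. The uniform distribution on these four assignments and $\boldsymbol z$ has value $-4/5$. It satisfies every spanning tree inequality: $I^T$ equals $1$ at $\boldsymbol z$, equals $-1$ at the assignment of the edge that $T$ omits, and equals $0$ at the other three.

The example indicates that moves above $\boldsymbol z$ and moves below $\boldsymbol z$ should be accounted for separately. For larger factors, we also replace the single parent that a variable has in a tree by all of its predecessors in a factor.

**Definition 2.** *An **ordering** $P$ consists of a total order $\prec$ on the variables and a factor $c_i\ni i$ for each $i$. It defines two linear functionals:*

$$\begin{aligned}
H^+_P(\boldsymbol\mu,\boldsymbol z)&=\sum_i\mu_{c_i}\big[x_i>z_i,\ \text{and }x_j\le z_j\text{ for all }j\in c_i\text{ with }j\prec i\big],\\
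H^-_P(\boldsymbol\mu,\boldsymbol z)&=\sum_i\mu_{c_i}\big[x_i<z_i,\ \text{and }x_j\ge z_j\text{ for all }j\in c_i\text{ with }j\prec i\big].
\end{aligned}$$

*The **ordering inequality** for a pair of orderings $P,Q$ is*

$$H^+_P(\boldsymbol\mu,\boldsymbol z)+H^-_Q(\boldsymbol\mu,\boldsymbol z)\ \ge\ 1.\tag{4}$$

*We denote by $\hat{\mathcal M}^{O}_L(\boldsymbol z)$ the set of points of $\mathcal M_L$ that satisfy all ordering inequalities.*

**Lemma 1.** *$\hat{\mathcal M}^O_L(\boldsymbol z)$ contains $\hat{\mathcal M}(\boldsymbol z)$ and does not contain $\boldsymbol v(\boldsymbol z)$.*

Indeed, all terms of Eq. 4 are nonnegative, and they vanish at $\boldsymbol v(\boldsymbol z)$. If $\boldsymbol x$ exceeds $\boldsymbol z$ in some coordinate, the first such coordinate in $P$ contributes $1$. If $\boldsymbol x$ is below $\boldsymbol z$ in some coordinate, the same holds for $Q$.

Our main result is that these inequalities are all that an attractive objective needs.

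**Theorem 1.** *For every attractive model and every assignment $\boldsymbol z$,*

$$\max_{\boldsymbol\mu\in\hat{\mathcal M}^O_L(\boldsymbol z)}\boldsymbol\mu\cdot\boldsymbol\theta=\max_{\boldsymbol x\ne\boldsymbol z}f(\boldsymbol x).\tag{5}$$

*If the right-hand side has a unique maximizer $\boldsymbol y$, then $\boldsymbol v(\boldsymbol y)$ is the unique solution of the LP.*

The proof is given in Appendix A. The LP has the same variables as the MAP relaxation, and its constraints do not depend on $\boldsymbol\theta$.

# 3 Solving the LP - Cutting or rounding

The most violated spanning tree inequality can be found by a maximum-weight spanning tree computation [7]. Ordering inequalities admit no such procedure unless P = NP.

**Proposition 1.** *Deciding whether a given $\boldsymbol\mu\in\mathcal M_L$ violates an ordering inequality is NP-complete, even for binary variables and factors of size at most three.*

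The reduction is in Appendix C. However, it turns out to be enough to test a single, greedily chosen inequality. The greedy rule is a version of Prim's algorithm, and of the maximum adjacency orderings used for minimum cuts in graphs and hypergraphs [14, 19].

We need one piece of notation. A *tail vector* $\boldsymbol u$ has an entry $u_{i,b}\ge0$ for each variable $i$ and label $b>z_i$, and is nonincreasing in $b$. For $t\ge0$, let $\boldsymbol y(\boldsymbol u,t)$ be the assignment whose $i$th coordinate is the largest $b$ with $u_{i,b}>t$, or $z_i$ if there is no such $b$. We write $s^+=\max(s,0)$. The procedure is shown in Fig. 1.

---

**Sweep**$(\boldsymbol\mu,\boldsymbol z)$

1. For $k=1,\dots,n$, choose a variable $i$ not yet placed and a factor $c\ni i$ that maximize
$$\mu_c\big[x_i>z_i,\ \text{and }x_j>z_j\text{ for some already placed }j\in c\big].$$
Place $i$ in position $k$, set $c_i=c$, and call the maximum $a_k$. This defines an ordering $P$.

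2. Number the variables by position. Set $a_{n+1}=0$ and $U_{i,b}=\mu_i[x_i\ge b]$. For $k=1,\dots,n$, form the tail vector
$$e^k_{i,b}=\begin{cases}\big(\min\{U_{i,b},a_{i+1},\dots,a_k\}-a_{k+1}\big)^+& i\le k,\\ 0& i>k.\end{cases}$$

3. Return $P$ and all assignments $\boldsymbol y(\boldsymbol e^k,t)$ other than $\boldsymbol z$, for $1\le k\le n$ and $t\ge0$.

---

Figure 1: The upward sweep. The downward sweep is the same procedure with all label orders reversed.

Let $P$ and $Q$ be the orderings returned by the upward and downward sweeps, and let $Y$ be the union of their two lists. A tail vector yields at most one assignment per positive entry. Hence $|Y|\le n\sum_i(|D_i|-1)$, and both sweeps take polynomial time.

**Theorem 2.** *Let $\boldsymbol z$ be a MAP assignment of an attractive model, let $\boldsymbol\mu\in\mathcal M_L$, and put $h=H_P^+(\boldsymbol\mu,\boldsymbol z)+H^-_Q(\boldsymbol\mu,\boldsymbol z)$. If $h>0$, then $Y$ is nonempty and*

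$$f(\boldsymbol z)-\boldsymbol\mu\cdot\boldsymbol\theta\ \ge\ h\cdot\min_{\boldsymbol y\in Y}\big(f(\boldsymbol z)-f(\boldsymbol y)\big).\tag{6}$$

*In particular, either $\boldsymbol\mu$ violates the ordering inequality for $P,Q$, or some $\boldsymbol y\in Y$ satisfies $f(\boldsymbol y)\ge\boldsymbol\mu\cdot\boldsymbol\theta$.*

This theorem is also proved in Appendix A. It gives the following cutting plane algorithm. Start from $\mathcal M_L$, solve the current LP, and run the two sweeps. If $h<1$, add the violated inequality and repeat. If $h\ge1$, the best member of $Y$ attains the current LP bound, and so it is a certified second best assignment. The algorithm terminates because there are finitely many inequalities.

For a polynomial bound, we use the ellipsoid method in the round-or-cut manner of Carr et al. [5]. Scale rational potentials to be integers, and for an integer $\gamma$ consider

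$$K_\gamma=\{\boldsymbol\mu\in\hat{\mathcal M}^O_L(\boldsymbol z):\boldsymbol\mu\cdot\boldsymbol\theta\ge\gamma\}.$$

Given a separation oracle, the ellipsoid method finds a point of $K_\gamma$ or shows that it is empty, in polynomial time [8]. Test each point that it queries or returns against the local constraints, the objective constraint and the greedy inequality. If some point passes all three tests, stop: Theorem 2 gives $\boldsymbol y\ne\boldsymbol z$ with $f(\boldsymbol y)\ge\gamma$. Otherwise every answer was a valid separation, so the method shows that $K_\gamma$ is empty. By Lemma 1, no such $\boldsymbol y$ then exists. Binary search on $\gamma$ solves Eq. 5 in polynomial time.

# 4 The M best assignments

We pass to the $M$ best assignments by the partitioning scheme of [7, 9]. A *box* is a product of subsets of the $D_i$. Maintain a partition of the assignments into boxes, each containing exactly one assignment already listed, which is a best one in its box. The next assignment to list is the best among the second best assignments of the boxes. Split its box along a coordinate in which it differs from the listed member of that box. This restores the invariant and creates at most two new second-best problems.

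Deleting labels preserves attractiveness, so Theorems 1 and 2 apply inside every box. The first assignment comes from the usual MAP relaxation.

**Corollary 1.** *The $M$ best assignments of an attractive model are obtained exactly by solving fewer than $2M$ LPs, each using only the variables of the local polytope.*

In the following sense, this covers every tractable case. Let $\Gamma$ be a finite set of rational potentials over a common label set $D$. A *$\Gamma$-model* is a sum of arbitrary single-variable potentials and nonnegative multiples of members of $\Gamma$, applied to arbitrary tuples of variables. It is known that either some total order on $D$ makes every member of $\Gamma$ supermodular, or MAP for $\Gamma$-models is NP-hard ([16, Corollary 13] together with [15, Appendix A]). In the first case we call $\Gamma$ *attractive*.

**Corollary 2.** *For every $\Gamma$, either MAP is NP-hard for $\Gamma$-models, or there is an order on $D$ for which ordering inequalities and partitioning give the exact $M$ best assignments of every $\Gamma$-model, for every $M$.*

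# 5 When do spanning trees suffice?

Fromer and Globerson asked in which problems their inequalities can be proved optimal. Theorem 1 gives a sufficient condition.

**Proposition 2.** *Consider a pairwise model on a connected graph, and suppose that each $z_i$ is the smallest or the largest label of $D_i$. Then $\hat{\mathcal M}^{ST}_L(\boldsymbol z)\subseteq\hat{\mathcal M}^O_L(\boldsymbol z)$. Hence, if the model is attractive, both conclusions of Theorem 1 hold for $\hat{\mathcal M}^{ST}_L(\boldsymbol z)$.*

To prove this, put $p_i=\mu_i[x_i\ne z_i]$ and $p_{ij}=\mu_{ij}[x_i\ne z_i,\,x_j\ne z_j]$. Substituting $\mu_i(z_i)=1-p_i$ and $\mu_{ij}(z_i,z_j)=1-p_i-p_j+p_{ij}$ into Eq. 2 gives

$$1-I^T(\boldsymbol\mu,\boldsymbol z)=\sum_ip_i-\sum_{ij\in T}p_{ij}.$$

Each variable can move away from $\boldsymbol z$ in at most one direction. Its contribution to Eq. 4 is therefore either $p_i$, or $p_i-p_{ij}$ for a neighbor $j$ that moves in the same direction and precedes $i$ in the ordering for that direction. The edges $ij$ that occur form a forest. Extend it to a spanning tree $T$. Since $p_{ij}\ge0$, the left side of Eq. 4 is at least $1-I^T(\boldsymbol\mu,\boldsymbol z)$, which proves the inclusion.

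The condition on $\boldsymbol z$ always holds for binary variables. Thus every LP that STRIPES poses for an attractive Ising model is exact, and its solution is integral in the absence of ties. This accounts for the attractive grid experiment of [7].

The positive result extends very little further. Call a set $\Gamma$ of pairwise potentials *Ising-like* if there is a single set $B\subseteq D$ such that every $\phi\in\Gamma$ has the form

$$\phi(x,y)=J\,\mathbf 1[x\in B]\,\mathbf 1[y\in B]+\alpha(x)+\beta(y),\qquad J\ge0.$$

Every Ising-like family is attractive, under any order that puts $B$ on top.

**Theorem 3.** *Let $\Gamma$ be a finite set of rational pairwise potentials.*

**(a)** *If $\Gamma$ is Ising-like, then $\hat{\mathcal M}^{ST}_L(\boldsymbol z)$ is exact for every $\Gamma$-model on a connected graph and every $\boldsymbol z$. The same holds within every box.*

**(b)** *If $\Gamma$ is attractive but not Ising-like, then for every $r\ge2$ there is a planar $\Gamma$-model with fewer than $3r^2$ variables and a unique MAP $\boldsymbol z$ with the following property. The marginals of some joint distribution satisfy Eq. 3 for all clique trees with cliques of size at most $r$, and yet $\boldsymbol\mu\cdot\boldsymbol\theta>\max_{\boldsymbol x\ne\boldsymbol z}f(\boldsymbol x)$.*

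**(c)** *If $\Gamma$ is not attractive, then $\hat{\mathcal M}^{ST}_L(\boldsymbol z)$ is inexact for some $\Gamma$-model and some $\boldsymbol z$, unless P = NP.*

The proof is in Appendix B. In case (b) the offending point comes from a true distribution, so no tightening of $\mathcal M_L$ towards $\mathcal M$ can remove it. Clique trees need marginals on $\Omega(\sqrt n)$ variables for these models, whereas ordering inequalities are exact with edge marginals alone.

For larger factors, clique trees on the available marginals fail even with binary labels. Appendix C gives an attractive model on six binary variables for which Eq. 3, taken over all clique trees whose cliques lie within factors, is not exact.

# 6 Conclusion

We have shown that the exactness of the local relaxation for attractive models survives the exclusion of an assignment, provided that the exclusion is enforced by ordering inequalities. Spanning tree inequalities can replace them for attractive Ising models, and essentially for no other pairwise family.

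Several questions remain. Our polynomial bound uses the ellipsoid method. We have not bounded the number of rounds of the plain cutting plane algorithm, nor tested it empirically. Each term of an ordering inequality involves a single factor, so the Lagrangian scheme of [3] may carry over. Finally, the local relaxation is also exact for some classes that do not allow arbitrary local fields, such as $k$-submodular energies and submodular energies on general lattices [15]. Our proof uses the fact that uncrossing preserves single-variable marginals, which fails for those classes. It would be interesting to find the inequalities that exclude an assignment there.

# A Proof of Theorems 1 and 2

Put $g_c(\boldsymbol x_c)=\theta_c(\boldsymbol z_c)-\theta_c(\boldsymbol x_c)$ and $g=\sum_cg_c=f(\boldsymbol z)-f$. Each $g_c$ is submodular and vanishes at $\boldsymbol z_c$. For a tail vector $\boldsymbol u$, define

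$$L_c(\boldsymbol u)=\int_0^\infty g_c\big(\boldsymbol y(\boldsymbol u,t)_c\big)\,dt.$$

The integrand vanishes for large $t$, and $L_c$ depends only on the entries $u_{i,b}$ with $i\in c$. This is the Lovász extension [18] for ordered labels (see [2]). We include a proof of the standard properties that we need. They hold for any $\boldsymbol z$.

**Lemma 2.** *Let $\boldsymbol u,\boldsymbol u'$ be tail vectors and let $a\ge0$.*

1. *If $\nu$ is a finite nonnegative measure on $\{\boldsymbol x_c\ge\boldsymbol z_c\}$ with $\nu[x_i\ge b]=u_{i,b}$ for all $i\in c$ and $b>z_i$, then $\int g_c\,d\nu\ge L_c(\boldsymbol u)$.*
2. *$L_c(\boldsymbol u)+L_c(\boldsymbol u')\ge L_c(\boldsymbol u+\boldsymbol u')$.*
3. *$L_c(\boldsymbol u)=L_c(\boldsymbol u\wedge a)+L_c((\boldsymbol u-a)^+)$, where both operations act entrywise.*

*Proof.* (1) The measures with the same total mass and tails as $\nu$ form a compact set. Among those that minimize $\int g_c$, choose one that maximizes $\int\rho^2$, where $\rho(\boldsymbol x_c)$ is the sum of the ranks of the labels in $\boldsymbol x_c$. Suppose that two points of its support are incomparable. Remove mass $\varepsilon$ from each, and add mass $\varepsilon$ to each of their meet and their join. This preserves the total mass and the tails, does not increase $\int g_c$, and strictly increases $\int\rho^2$, a contradiction.

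The support is therefore a chain. Lay out its points in decreasing order on consecutive intervals of $[0,\infty)$, with lengths equal to their masses, and continue with $\boldsymbol z_c$. For $b>z_i$, the point at position $t$ has $x_i\ge b$ exactly when $t<u_{i,b}$. It thus equals $\boldsymbol y(\boldsymbol u,t)_c$, and the minimum is $L_c(\boldsymbol u)$.

(2) Take the images of Lebesgue measure on a sufficiently long interval $[0,R]$ under $t\mapsto\boldsymbol y(\boldsymbol u,t)_c$ and $t\mapsto\boldsymbol y(\boldsymbol u',t)_c$. Their sum has tails $\boldsymbol u+\boldsymbol u'$. Apply (1) to it.

(3) Split the integral at $t=a$. $\square$

The next lemma is the main step. Each factor processes its mass in the order of the sweep. After step $k$ it keeps the part below level $a_{k+1}$ and releases the rest. The part kept depends on the factor. The greedy rule ensures that the part released does not, so the released parts fit together into global assignments.

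**Lemma 3.** *Let $\boldsymbol\mu\in\mathcal M_L$, and let $\boldsymbol e^1,\dots,\boldsymbol e^n$ be computed by the upward sweep. For every factor $c$,*

$$\mathbb E_{\mu_c}\,g_c(\boldsymbol x_c\vee\boldsymbol z_c)\ \ge\ \sum_{k=1}^nL_c(\boldsymbol e^k).$$

*Proof.* Number the variables by position. Throughout, we consider only entries $(i,b)$ with $i\in c$ and $b>z_i$. Let $B_k$ be the event that $x_j>z_j$ for some $j\in c$ with $j\le k$, so that $B_0=\emptyset$. Define

$$u^k_{i,b}=\mu_c\big[\{x_i\ge b\}\cap(B_k\setminus B_{k-1})\big].$$

Outside $B_n$ we have $\boldsymbol x_c\vee\boldsymbol z_c=\boldsymbol z_c$, where $g_c$ vanishes. Restrict $\mu_c$ to $B_k\setminus B_{k-1}$, take its image under $\boldsymbol x_c\mapsto\boldsymbol x_c\vee\boldsymbol z_c$, and apply Lemma 2(1). Summing over $k$ gives

$$\mathbb E_{\mu_c}\,g_c(\boldsymbol x_c\vee\boldsymbol z_c)\ge\sum_{k=1}^nL_c(\boldsymbol u^k).\tag{7}$$

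For $0\le k\le n$, define the tail vector

$$s^k_{i,b}=\begin{cases}\min\{U_{i,b},a_{i+1},\dots,a_k\}& i\le k,\\ \mu_c[\{x_i\ge b\}\cap B_k]& i>k.\end{cases}$$

If $i>k$, the pair $(i,c)$ was a candidate at step $k+1$ of the sweep. Therefore

$$s^k_{i,b}\le\mu_c[\{x_i>z_i\}\cap B_k]\le a_{k+1}\qquad(i>k).\tag{8}$$

It follows that $(\boldsymbol s^k-a_{k+1})^+$ agrees with $\boldsymbol e^k$ on $c$, for $1\le k\le n$.

Put $\boldsymbol w^k=\boldsymbol s^k\wedge a_{k+1}$. Then $\boldsymbol w^0=\boldsymbol w^n=\boldsymbol 0$. We claim that

$$\boldsymbol s^k=\boldsymbol w^{k-1}+\boldsymbol u^k\qquad(1\le k\le n).\tag{9}$$

There are three kinds of entries to check.

**I.** $i<k$. The event $x_i\ge b$ implies $B_{k-1}$, so $u^k_{i,b}=0$. Also $s^k_{i,b}=\min\{s^{k-1}_{i,b},a_k\}=w^{k-1}_{i,b}$ by definition.

**II.** $i>k$. By Eq. 8 for $k-1$, we have $w^{k-1}_{i,b}=\mu_c[\{x_i\ge b\}\cap B_{k-1}]$. Adding $u^k_{i,b}$ gives $\mu_c[\{x_i\ge b\}\cap B_k]=s^k_{i,b}$.

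**III.** $i=k$. As in case II, the right side equals $\mu_c[\{x_k\ge b\}\cap B_k]$. Since $x_k\ge b$ implies $B_k$, this is $\mu_c[x_k\ge b]$. By local consistency it equals $U_{k,b}=s^k_{k,b}$.

By Eq. 9 and parts (2) and (3) of Lemma 2,

$$L_c(\boldsymbol w^{k-1})+L_c(\boldsymbol u^k)\ \ge\ L_c(\boldsymbol s^k)\ =\ L_c(\boldsymbol w^k)+L_c(\boldsymbol e^k).$$

Sum over $k$. The terms in $\boldsymbol w$ cancel, and Eq. 7 completes the proof. $\square$

**Proof of Theorem 2.** For $\boldsymbol y\ne\boldsymbol z$, let $\lambda^+(\boldsymbol y)$ be the sum over $k$ of the lengths of the sets $\{t\ge0:\boldsymbol y(\boldsymbol e^k,t)=\boldsymbol y\}$. These weights are supported on $Y$. Summing Lemma 3 over the factors gives

$$\sum_c\mathbb E_{\mu_c}\,g_c(\boldsymbol x_c\vee\boldsymbol z_c)\ge\sum_{\boldsymbol y\in Y}\lambda^+(\boldsymbol y)g(\boldsymbol y).\tag{10}$$

Let $m_k=\mu_k[x_k>z_k]$. By the definition of $a_k$, the term of variable $k$ in $H_P^+$ is $m_k-a_k$. If $m_k>a_{k+1}$, then $z_k$ has a next label $b$, and $e^k_{k,b}=m_k-a_{k+1}$. Hence $\boldsymbol y(\boldsymbol e^k,t)\ne\boldsymbol z$ whenever $0\le t<m_k-a_{k+1}$. Since $a_1=a_{n+1}=0$,

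$$\sum_{\boldsymbol y\in Y}\lambda^+(\boldsymbol y)\ \ge\ \sum_k(m_k-a_{k+1})=\sum_k(m_k-a_k)=H^+_P(\boldsymbol\mu,\boldsymbol z).\tag{11}$$

Reversing all label orders preserves attractiveness. The downward sweep therefore gives weights $\lambda^-$ that satisfy Eqs. 10 and 11 with $\wedge$ in place of $\vee$ and $H^-_Q$ in place of $H_P^+$.

Submodularity and $g_c(\boldsymbol z_c)=0$ imply $g_c(\boldsymbol x_c)\ge g_c(\boldsymbol x_c\vee\boldsymbol z_c)+g_c(\boldsymbol x_c\wedge\boldsymbol z_c)$. Thus

$$f(\boldsymbol z)-\boldsymbol\mu\cdot\boldsymbol\theta=\sum_c\mathbb E_{\mu_c}\,g_c\ \ge\ \sum_{\boldsymbol y\in Y}\big(\lambda^+(\boldsymbol y)+\lambda^-(\boldsymbol y)\big)g(\boldsymbol y).$$

The weights sum to at least $h$, so $Y$ is nonempty if $h>0$. Since $\boldsymbol z$ is a MAP assignment, $g\ge0$, and Eq. 6 follows. $\square$

**Proof of Theorem 1.** By Lemma 1, the left side of Eq. 5 is at least the right side. For the converse, let $\boldsymbol\mu\in\hat{\mathcal M}^O_L(\boldsymbol z)$.

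If $\boldsymbol z$ is a MAP assignment, Theorem 2 applies with $h\ge1$ and gives $\boldsymbol y\ne\boldsymbol z$ with $f(\boldsymbol y)\ge\boldsymbol\mu\cdot\boldsymbol\theta$.

If $\boldsymbol z$ is not a MAP assignment, the right side of Eq. 5 is $\max f$. Apply Lemma 2(1) to each $\mu_c$, taking the smallest assignment as the base point in place of $\boldsymbol z$. The tails $U_{i,b}=\mu_i[x_i\ge b]$ are at most $1$, so summing over the factors gives $\boldsymbol\mu\cdot\boldsymbol\theta\le\int_0^1f(\boldsymbol y(\boldsymbol U,t))\,dt\le\max f$. This proves Eq. 5.

Finally, let $\boldsymbol y$ be the unique maximizer, and let $\boldsymbol\mu$ solve the LP. Add $\varepsilon\sum_i\mathbf 1[x_i\ne y_i]$ to $f$. The model remains attractive, and for small $\varepsilon>0$ the maximum over $\boldsymbol x\ne\boldsymbol z$ remains $f(\boldsymbol y)$. Eq. 5 for the new model gives $f(\boldsymbol y)+\varepsilon\sum_i\mu_i[x_i\ne y_i]\le f(\boldsymbol y)$. Hence $\boldsymbol\mu=\boldsymbol v(\boldsymbol y)$. $\square$

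# B Proof of Theorem 3

**(a)** Order the available labels of each variable so that those in $B$ are above the others. Any such orders make the model attractive. The order within each of the two classes is free, so we can make $z_i$ largest if $z_i\in B$ and smallest otherwise. Now apply Proposition 2.

**(b)** Write $D=\{0,\dots,K\}$ in an order that makes $\Gamma$ supermodular. We may assume that $\Gamma$ is closed under exchanging the two arguments. Each $\phi\in\Gamma$ can be written as

$$\phi(x,y)=\phi(x,0)+\phi(0,y)-\phi(0,0)+\sum_{s,t=1}^KJ_{st}(\phi)\,\mathbf 1[x\ge s]\,\mathbf 1[y\ge t],$$

where $J_{st}(\phi)=\phi(s,t)-\phi(s-1,t)-\phi(s,t-1)+\phi(s-1,t-1)\ge0$. Call $s$ *active* if $J_{st}(\phi)>0$ for some $t$ and $\phi$. In that case $t$ is active too. If at most one value were active, $\Gamma$ would be Ising-like. So there are active values $\ell<\ell'$, witnessed by potentials $\phi$ and $\phi'$ respectively. In particular, $0<\ell<K$.

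Let $G$ be the $r\times r$ grid with each edge subdivided once, and let $E$ be its edge set. It is planar and has $3r^2-2r$ vertices. Its tree-width is at least $r$, since it has the grid as a minor. Choose $\boldsymbol z$ and a set of *permitted* labels as follows:

| Vertex | $z_i$ | Other permitted labels |
|---|---|---|
| grid vertex | $\ell$ | $0$ and $K$ |
| midpoint of a horizontal edge | $0$ | $K$ |
| midpoint of a vertical edge | $K$ | $0$ |

Each edge of $G$ joins a grid vertex $i$ to a midpoint $j$. Let $\chi=\phi'$ if the edge is horizontal and $\chi=\phi$ if it is vertical. Give the edge the potential

$$\theta_{ij}(x_i,x_j)=\kappa\,\big[\chi(x_i,x_j)-\chi(x_i,z_j)-\chi(z_i,x_j)+\chi(z_i,z_j)\big],\qquad\kappa>0.$$

This is $\kappa\chi$ plus single-variable terms, and it vanishes if either endpoint agrees with $\boldsymbol z$. On the remaining permitted labels its values are:

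| Edge | Positive value | Nonpositive value |
|---|---|---|
| horizontal | $\theta_{ij}(K,K)=\kappa\sum_{s>\ell}\sum_tJ_{st}(\phi')$ | $\theta_{ij}(0,K)=-\kappa\sum_{s\le\ell}\sum_tJ_{st}(\phi')$ |
| vertical | $\theta_{ij}(0,0)=\kappa\sum_{s\le\ell}\sum_tJ_{st}(\phi)$ | $\theta_{ij}(K,0)=-\kappa\sum_{s>\ell}\sum_tJ_{st}(\phi)$ |

Choose $\kappa$ for each edge so that its positive value is $1$. Let $\theta_i$ be $0$ at $z_i$ and $-1$ at the other permitted labels. At all remaining labels, make $\theta_i$ so negative that any assignment using one has $f\le-1$.

We have $f(\boldsymbol z)=0$. Let $\boldsymbol x$ be a permitted assignment that differs from $\boldsymbol z$ in $d\ge1$ variables. The edges of value $1$ join changed variables, and no vertex meets both a horizontal and a vertical edge of value $1$. These edges therefore form disjoint paths, and there are at most $d-1$ of them. Hence $f(\boldsymbol x)\le-1$.

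For $e\in E$, let $\boldsymbol x^e$ change only the endpoints of $e$, in such a way that $e$ has value $1$. Then $f(\boldsymbol x^e)=-1$. So $\boldsymbol z$ is the unique MAP, and the second best value is $-1$. Let $\boldsymbol\mu$ be the marginals of the uniform distribution on $\boldsymbol z$ and all the $\boldsymbol x^e$. Its value is $-|E|/(|E|+1)>-1$.

Now let $\mathcal T$ be a clique tree with cliques of size at most $r$, and let $\mathcal T_i$ be the subtree of cliques containing $i$. At the assignment $\boldsymbol z$, the functional $I^{\mathcal T}$ counts nodes minus edges, so it equals $1$. Passing to $\boldsymbol x^{ij}$ removes exactly the terms of the nodes and edges of $\mathcal T_i\cup\mathcal T_j$. The value therefore drops by the number of components of this forest. It becomes $0$ if some clique contains both $i$ and $j$, and $-1$ otherwise.

The second alternative occurs for at least one edge of $G$, since otherwise $\mathcal T$ would be a tree decomposition of $G$ of width less than $r$. Averaging gives $I^{\mathcal T}(\boldsymbol\mu,\boldsymbol z)\le0$.

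**(c)** By the dichotomy quoted in Section 4, MAP is NP-hard for $\Gamma$-models. We may assume that their graphs are connected, by adding edges of weight zero. Spanning tree inequalities can be separated in polynomial time [7], so the maximum over $\hat{\mathcal M}^{ST}_L(\boldsymbol z)$ can be computed in polynomial time [8]. If this bound were always exact, then for an arbitrary $\boldsymbol z$, the larger of it and $f(\boldsymbol z)$ would be the MAP value. $\square$

# C Two constructions with factors of size three

In both constructions the variables are binary and $\boldsymbol z=\boldsymbol 0$, so $H^-_Q=0$. We identify an assignment with its set of ones.

**Proof of Proposition 1.** A violated ordering is a certificate, so the problem is in NP. We reduce from deciding whether a digraph has a feedback vertex set of size at most $k$, where $k\ge1$ [13].

First subdivide every arc twice. Then replace the incoming arcs of each vertex of in-degree above two by a binary in-tree, and give each vertex of in-degree one a new source as a second parent. These steps preserve the minimum size $\tau$ of a feedback vertex set. Every vertex is now a source or has two distinct parents, and no cycle is shorter than three. Let $\sigma$ be the number of sources, and put $q=1/(\sigma+k+3)\le1/4$.

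Take a variable for each vertex and one further variable $o$. Define the factors and marginals as follows.

- For each vertex $j$, the factor $\{o,j\}$ gives mass $q$ to each of $\{o,j\}$, $\{o\}$ and $\{j\}$.
- For each vertex $i$ with parents $j,j'$, the factor $\{i,j,j'\}$ gives mass $q$ to each of $\{i,j\}$, $\{i,j'\}$, $\{j\}$ and $\{j'\}$.

Each factor puts its remaining mass on $\emptyset$. Every variable has $\mu_i(1)=2q$, so $\boldsymbol\mu\in\mathcal M_L$.

Consider an ordering $P$. If $i$ uses the factor consisting of itself and its parents, its term in $H^+_P$ is $q$ times the number of its parents that come later. With any other factor, its term is at least $q$. Let $X$ be the set of vertices that have a later parent. It contains the earliest vertex of each cycle, so $|X|\ge\tau$.

The variable $o$, the sources and the members of $X$ each contribute at least $q$. The first variable of the ordering is among them, and it contributes $2q$. Hence $H_P^+\ge q(\sigma+\tau+2)$. Equality is attained by placing $o$ first, then the sources and a minimum feedback vertex set (using their pair factors), and then the rest in topological order (using their own triples). So some inequality is violated exactly when $q(\sigma+\tau+2)<1$, that is, when $\tau\le k$. $\square$

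**Clique trees on the factors are not exact.** Take one variable for each edge of $K_4$, with $\theta_i(x_i)=2x_i$. For each vertex of $K_4$, take a factor on its three edges, with the supermodular potential $\theta_c=-5\cdot\mathbf 1[\boldsymbol x_c\ne\boldsymbol 0]$. An edge set that touches two, three or four vertices has value at most $-8$, $-9$ or $-8$, respectively. So $\boldsymbol 0$ is the MAP, and the second best value is $-8$.

Let each triple give mass $1/5$ to each of its three pairs and $2/5$ to $\emptyset$. This defines a point of $\mathcal M_L$ with value $24/5-12=-36/5>-8$.

Let $\mathcal T$ be a clique tree whose cliques lie within factors, rooted at a nonempty clique. For a subset $C$ of a factor, $\mu_C[\boldsymbol x_C\ne\boldsymbol 0]=F(|C|)$, where $F(0)=0$, $F(1)=2/5$ and $F(2)=F(3)=3/5$. Let $S_C$ be the intersection of $C$ with its parent, taken to be empty at the root. Then

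$$1-I^{\mathcal T}(\boldsymbol\mu,\boldsymbol 0)=\sum_C\big(F(|C|)-F(|S_C|)\big).$$

List each clique starting with $S_C$. Each variable lies in exactly one set $C\setminus S_C$. Charge it $2/5$, $1/5$ or $0$ according to whether it is first, second or third in that clique. The charges add up to the sum above.

At least one variable is charged $2/5$. At most two are charged $0$. Otherwise three distinct triples would be cliques. The three variables in their pairwise intersections would then lie in one clique, by the Helly property of subtrees. But these variables form a triangle of $K_4$, which lies in no factor. The total charge is therefore at least $2/5+3\cdot(1/5)=1$, and Eq. 3 holds. $\square$
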